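# A Sharp Batch-Size Threshold for Multi-Agent Boltzmann Q-Learning: Stale Values, Dominated Actions, and Permanent Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy-space models of multi-agent Q-learning assume that all action values are updated equally often. Goll, Heitzig and Barfuss showed that this assumption hides long but transient phases of cooperation. Batch learning and frequency adjustment are the usual ways of restoring it, and we determine how much of either is needed in the worst case. We consider two memoryless Boltzmann learners with a small learning rate, a low temperature $T$ and rewards of range $\Omega$. For any $\eta\in(0,1)$, batches of size at least $e^{(1+\eta)\Omega/T}$ suppress all iteratively dominated actions, in every game and from every initial condition. The constant in this exponent is optimal. Given $\eta$ and a discount factor, we add seven actions to the Prisoner's Dilemma so that only mutual defection survives iterated dominance, with mixed dominators allowed. Nevertheless, from an open set of initial values and for every batch size from $1$ to $e^{(1-\eta)\Omega/T}$, the long-run frequency of mutual cooperation is at least $1-e^{-c/T}$. The construction applies to every non-equilibrium joint action of every finite two-agent game with at least two actions per agent. The conclusions carry over, with high probability, to the stochastic algorithms with small decaying learning rates.

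## 1 Introduction

A Q-learning agent [1] revises only the value of the action it has just taken. Under a Boltzmann policy, actions with low values are rarely taken, so their values can stay out of date for a long time. This is known as the hot stove effect [2]. In Multi-Agent Reinforcement Learning, it means that an agent may act on rewards that its opponent stopped offering long ago.

The classical deterministic models of multi-agent Q-learning [3, 4] omit this effect. Goll, Heitzig and Barfuss [5] examined the consequences in the Prisoner's Dilemma. Their model weights each update by the probability of the action, and it exhibits oscillations and metastable cooperation. They concluded that the cooperation is transient, and that the classical models describe two modified algorithms: frequency-adjusted Q-learning (FAQL) [6, 7] and batch Q-learning (BQL) [4, 8].

Both modifications equalise the updates only in a limit. As reported in [5], simulations agree with the BQL model at batch sizes of about $10^3$ to $10^4$ [8]. This leaves open how large a batch must be in general, and whether a smaller batch merely prolongs the transients or changes the long-run outcome.

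The closest theoretical work is by Banchio and Mantegazza [9]. They show that unequal update rates sustain collusion between epsilon-greedy learners, through a discontinuity of the policy, and that equal rates eliminate dominated actions. Waltman and Kaymak [10] and Dolgopolov [11] obtain cooperation as exploration vanishes at a fixed learning rate, under conditions linking that rate to the rewards. Liu, Xu and Zhao [12] treat a related limit with memory. Nisan and Zerah [13] identify a broad class of learners that respect iterated pure dominance. These results do not address the batch size.

In this work, we show that the worst-case threshold at low temperature is $K=e^{(1+o(1))\Omega/T}$. Below it, metastable phases can be chained into a cycle in which each phase prepares the stale values for later ones. One phase can be made to occupy almost all of the time. The idea of sheltering a dominated strategy in a cycle comes from Evolutionary Game Theory [14, 15]. Our cycle is instead driven by stale values, and one game works for all batch sizes up to almost the threshold. The case $K=1$ shows that the transience found in [5] does not extend to all dominance-solvable games.

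Section 2 introduces the model and confirms transience in the Prisoner's Dilemma itself. Section 3 establishes both sides of the threshold, and section 4 discusses their scope. The longer estimates are in the appendix.

## 2 Background and Problem

### 2.1 Boltzmann Learners in a Single-State Environment

Two agents repeatedly play a finite game with at most $n$ actions each. Agent $i$ receives $R^i(a,b)$ when it plays $a$ and its opponent plays $b$. The reward range is
$$\Omega:=\max_i\,(\max R^i-\min R^i)>0 .$$
The agents share a temperature $T>0$ and a discount factor $\gamma\in[0,1)$, and we put $\varepsilon:=1-\gamma$.

We omit the agent index where possible. The policy is $\pi_a\propto e^{Q_a/T}$, and $r_a$ is the expected reward of $a$ against the opponent's current policy. The top value, the *gap* of an action, and its expected temporal-difference error are
$$V:=\max_bQ_b,\qquad G_a:=V-Q_a,\qquad \delta_a:=r_a+\gamma V-Q_a=r_a-\varepsilon V+G_a .$$

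An action is *dominated* if some mixture of the agent's actions earns strictly more against every action of the opponent. It is *iteratively dominated* if it can be removed by repeatedly deleting dominated actions.

### 2.2 Deterministic Models and Update Frequencies

For each algorithm below, the expected change of $Q_a$ in one update is proportional to $\varphi(\pi_a)\delta_a$. We call $\varphi$ the *update frequency*.

**Incremental Q-learning.** Here $\varphi(p)=p$, and we set $K=1$. This is the model of [5]. For $\gamma=0$ it also appears in [16].

**Batch Q-learning.** The policies are held fixed for $K$ rounds. Every action played at least once is then updated by its sample-mean error. The opponent's draws are independent of the agent's own, so $\varphi(p)=1-(1-p)^K$.

**Frequency-adjusted Q-learning.** The learning rate of the chosen action is multiplied by $\min(\beta/\pi_a,1)$, with $\beta\in(0,1]$. Absorbing $\beta$ into the learning rate gives $\varphi(p)=\min(1,Kp)$, with $K:=1/\beta$.

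Writing $\varphi_a:=\varphi(\pi_a)$, the discrete-time model is $Q_a\leftarrow Q_a+\alpha\varphi_a\delta_a$. Its small-step limit is
$$\dot Q_a=\varphi_a\,\delta_a . \tag{1}$$
The FAQL/BQL model is the idealised case $\varphi\equiv1$.

Our theorems hold for any nondecreasing Lipschitz function $\varphi$ with
$$1-e^{-Kp}\le\varphi(p)\le\min(1,Kp), \tag{2}$$
where $K\ge1$ is common to both agents. This covers all three algorithms, and we call $K$ the batch size throughout. With $\kappa:=T\ln K$, the bounds $e^{-G_a/T}/n\le\pi_a\le e^{-G_a/T}$ give
$$\tfrac1{2n}\,e^{-(G_a-\kappa)_+/T}\le\varphi_a\le e^{-(G_a-\kappa)_+/T}. \tag{3}$$
We also use the identity
$$\dot Q_b-\dot Q_a=(\varphi_b-\varphi_a)\,\delta_b+\varphi_a\,(r_b-r_a-G_a)\qquad\text{if }Q_b=V. \tag{4}$$

For every $\lambda>0$, the cube
$$\mathcal Q_\lambda:=\{\min R^i/\varepsilon-\lambda\le Q^i_a\le\max R^i/\varepsilon+\lambda\ \text{ for all }i,a\}$$
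is forward invariant, because the vector field points strictly inwards on its faces. In particular, all trajectories are bounded.

### 2.3 Transience in the Prisoner's Dilemma

The game studied in [5] has $R(C,C)=3$, $R(C,D)=0$, $R(D,C)=5$ and $R(D,D)=1$. Its transient cooperation is an instance of a general fact, proved in appendix A.

**Proposition 1.** *Let $\varphi(p)=p$, and suppose action $b$ earns at least $d>0$ more than action $a$ against every action of the opponent. Along every trajectory of (1), eventually $\pi_a<\pi_b$, and $\int_0^t(\pi_a-e^{-d/T}\pi_b)$ is bounded above.*

In this game, an incremental learner therefore cooperates with long-run frequency at most $1/(1+e^{1/T})$. This holds for every discount factor and initial condition, even if the dynamics oscillate. An example of permanent cooperation that includes $K=1$ must use further actions.

## 3 The Batch-Size Threshold

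**Theorem 2 (large batches suffice).** *Fix a game and $\gamma\in[0,1)$.*

1. *Let $0<\theta\le T/(\Omega+2T)$ and $K\ge n\,e^{1+\Omega/T}\ln(1/\theta)$. Along every trajectory of (1), eventually $\varphi_a\ge1-\theta$ for all actions.*
2. *For every $\eta>0$ there are $c,T_0>0$ such that the following holds when $T<T_0$ and $K\ge e^{(1+\eta)\Omega/T}$. Along every trajectory, every iteratively dominated action eventually has probability at most $e^{-c/T}$. The same holds in the FAQL/BQL model.*

**Theorem 3 (smaller batches do not).** *Take a finite two-agent game with at least two actions per agent. Let $(C,C)$ denote any joint action that is not a Nash equilibrium. Fix $\gamma\in[0,1)$ and $\eta\in(0,1)$. Then one can add three actions for one agent and four for the other, leaving the original rewards unchanged, so that:*

1. *Iterated dominance deletes the seven new actions and recovers the original game.*
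2. *Let $\Omega$ be the reward range of the extended game. There are $c,T_0>0$ and a box $\mathcal B$ of $Q$-values with nonempty interior such that, whenever*
$$T<T_0\qquad\text{and}\qquad 1\le K\le e^{(1-\eta)\Omega/T},$$
*every trajectory of (1) starting in $\mathcal B$ satisfies*
$$\liminf_{t\to\infty}\frac1t\int_0^t\pi^1_C\,\pi^2_C\ \ge\ 1-e^{-c/T}.$$

For the Prisoner's Dilemma, only $(D,D)$ survives iterated dominance in the extended game. Starting from $\mathcal B$, the agents thus cooperate almost always if $K\le e^{(1-\eta)\Omega/T}$, and defect almost always if $K\ge e^{(1+\eta)\Omega/T}$.

From here on, $o(1)$ and $O(\cdot)$ refer to $T\to0$ with the game and $\gamma$ fixed. They are uniform over the admissible $K$, $\varphi$ and initial values.

### 3.1 Large Batches

*Proof of Theorem 2.* For almost every time, $\dot V=\varphi_b(r_b-\varepsilon V)$ for a top action $b$, and $\varphi_b\ge1/(2n)$. Hence eventually $|r_a-\varepsilon V|\le\Omega+T/2$ for all $a$.

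From then on, $G_a>\Omega+T$ implies $\delta_a\ge T/2$. On a bounded trajectory $\varphi_a$ is bounded away from zero, so this cannot last indefinitely. At $G_a=\Omega+T$ we have $K\pi_a\ge\ln(1/\theta)$, and so $\varphi_a\ge1-\theta$. For every top action $b$, identity (4) then gives
$$\dot Q_b-\dot Q_a\le\theta(\Omega+T/2)-(1-\theta)T<0 .$$
Thus every gap enters $[0,\Omega+T]$ and stays there. This proves part 1.

For part 2, take $\theta=T/(\Omega+2T)$. For small $T$, part 1 applies, and eventually $\dot Q_a=\delta_a+o(1)$. If $\varphi\equiv1$, this holds without the error term.

We now use the standard argument for equal update rates (cf. [9]), by induction on the order of deletion. Suppose a mixture $\mu$ beats $a$ by at least $d>0$ against the remaining actions, and the deleted actions eventually have probability $o(1)$. Then $z:=\sum_b\mu_bQ_b-Q_a$ eventually satisfies $\dot z\ge d-z-o(1)$. Since $G_a\ge z$, eventually $\pi_a\le e^{-d/(2T)}$. ∎

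For fixed $T$ and $\varphi$, all the waiting times in this proof are bounded uniformly on each cube $\mathcal Q_\lambda$.

### 3.2 The Extended Game

Adding a constant to an agent's rewards only translates its $Q$-values. Multiplying the rewards, the $Q$-values and $T$ by a common factor changes neither the policies nor $\Omega/T$. After relabelling the agents, we may therefore assume
$$R^1(C,C)=R^2(C,C)=0,\qquad R^1(D,C)\ge2$$
for some action $D$ of agent 1.

Let $U$ bound the absolute values of the original rewards. Choose $L\ge\max(100,U)$ so large that
$$L-10\ge(1-\eta)(L+U+25),$$
and put $F:=L+20$.

Agent 1 receives new actions $A_1,A_2,A_3$, and agent 2 receives $B_1,\dots,B_4$. In table 1, rows are the agent's own actions and columns are the opponent's. The symbol $\mathsf O$ stands for each original action other than $C$, and $*$ marks an original reward.

**Table 1: Rewards in the extended game.**

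| $R^1$ | $C$ | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $\mathsf O$ |
|---|---|---|---|---|---|---|
| $C$ | $0$ | $-F$ | $-F$ | $-F$ | $-3\varepsilon-L-6$ | $*$ |
| $A_1$ | $\varepsilon$ | $\varepsilon$ | $3\varepsilon$ | $-F$ | $-3\varepsilon-L-7$ | $-F$ |
| $A_2$ | $-2\varepsilon$ | $\varepsilon-L-4$ | $4\varepsilon$ | $-F$ | $-3\varepsilon-L-5$ | $-F$ |
| $A_3$ | $-\varepsilon$ | $-F$ | $5\varepsilon$ | $5\varepsilon$ | $-3\varepsilon$ | $-F$ |
| $\mathsf O$ | $*$ | $5$ | $5$ | $5$ | $-F$ | $*$ |

| $R^2$ | $C$ | $A_1$ | $A_2$ | $A_3$ | $\mathsf O$ |
|---|---|---|---|---|---|
| $C$ | $0$ | $-5\varepsilon$ | $-3\varepsilon-L-6$ | $0$ | $*$ |
| $B_1$ | $-L-8$ | $-4\varepsilon$ | $-3\varepsilon-L-6$ | $-F$ | $-F$ |
| $B_2$ | $-L-9$ | $-3\varepsilon$ | $-3\varepsilon$ | $-3\varepsilon$ | $-F$ |
| $B_3$ | $-F$ | $-F$ | $-3\varepsilon-L-4$ | $-2\varepsilon$ | $-F$ |
| $B_4$ | $-F$ | $-F$ | $-3\varepsilon-L-5$ | $-\varepsilon$ | $-F$ |
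| $\mathsf O$ | $*$ | $5$ | $-F$ | $5$ | $*$ |

*Proof of Theorem 3, part 1.* Comparing columns shows that $\frac12A_3+\frac12D$ dominates $A_2$. Once $A_2$ is deleted, any action $\mathsf O$ of agent 2 dominates $B_1,\dots,B_4$. Once these are deleted, $D$ dominates $A_1$ and $A_3$. ∎

The extended game has $\Omega\le L+U+25$. For part 2 it is therefore enough to treat
$$0\le\kappa\le L-10 .$$

### 3.3 A Cycle of Metastable Phases

We will show that play passes through nine phases and then repeats:
$$\begin{aligned}(C,C)&\to(A_1,C)\to(A_1,B_1)\to(A_1,B_2)\to(A_2,B_2)\\&\to(A_3,B_2)\to(A_3,B_3)\to(A_3,B_4)\to(A_3,C)\to(C,C).\end{aligned}$$

The two actions of phase $k$ are its *leaders*, with indices taken modulo nine. At the end of a phase, one agent, the *mover*, changes to a new action, the *successor* $\sigma$. The other agent is the *holder*.

For each agent, let $\varepsilon W_k$ be its reward when both leaders are played. If $b$ is the opponent's leader, define the *depth* and the *shortfall* of an action $a$ in phase $k$ by
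$$H_a:=W_k-Q_a,\qquad f_a:=\varepsilon W_k-R(a,b).$$
While the opponent plays its leader with probability $1-o(1)$, equation (1) reads
$$\dot H_a=-\varphi_a\big[H_a-f_a+\gamma(V-W_k)+o(1)\big]. \tag{5}$$
In table 1, every successor has $f_\sigma=-\varepsilon$. So the mover always has $W_{k+1}=W_k+1$.

Two lemmas describe a phase and its end. They are proved in appendices B and C. Put $\zeta:=\varepsilon/100$.

**Lemma 4 (waiting).** *Suppose that initially the leaders have $|H|\le2\zeta$, all other actions have $H\ge\varepsilon/10$, and the successor has depth $g\ge L+2$. Suppose also that each remaining action is of one of these types:*

- *frozen: $H_a\ge g+\frac12$;*
- *settling: $H_a\le g-\frac12$ and $\varepsilon\le f_a\le g-\frac12$;*
- *sinking: $f_a\ge g+\frac12$.*

*Then $H_\sigma$ reaches $5\zeta$ after a time $e^{(g-\kappa+o(1))/T}$. Until then, both leaders have probability $1-O(e^{-2\zeta/T})$. At that time, up to errors $o(1)$, the leaders have depth $0$, frozen actions have their initial depth, settling actions have depth $f_a$, and sinking actions have the larger of $g$ and their initial depth.*

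**Lemma 5 (switching).** *At the end of such a wait, suppose that every action other than the leaders and the successor is either* deep, *meaning $H_a\ge L+3$, or has settled with $f_a\le3$. Suppose also that the holder satisfies one of the following:*

- *(a) all its non-leaders are deep, and $|W_{k+1}-W_k|\le8$;*
- *(b) $W_{k+1}=W_k$, and its non-deep non-leaders have shortfall at least $\varepsilon$ in phase $k+1$.*

*Then within time $e^{1/(2T)}$ the system reaches the following state, with depths measured in phase $k+1$. The leaders have depth $o(1)$. The $Q$-values of the deep actions have changed by $o(1)$. All other actions have depth in $[\varepsilon/4,\,L-7]$.*

The batch size shortens every wait by the same factor $e^{\kappa/T}=K$. It has no effect on the limiting depths. This is why one game serves for all $K$.

Table 2 records the depths, using the following conventions:

- A number $j$ means depth $L+j$. In the columns $\mathsf O$ it is a lower bound.
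- The letter s means a depth in $[\varepsilon/10,\,L-5]$.
- A dot marks a leader, and bold type marks the successor.
- An arrow shows the change during the wait.

**Table 2: Depths along the cycle, for agent 1 (top) and agent 2 (bottom).**

| $k$ | $W_k$ | $C$ | $A_1$ | $A_2$ | $A_3$ | $\mathsf O$ |
|---|---|---|---|---|---|---|
| 1 | 0 | • | **10** | s | s | 11 |
| 2 | 1 | s | • | s | s | 12 |
| 3 | 1 | s→5 | • | s→4 | s→5 | 12 |
| 4 | 3 | 7 | • | **6** | 7 | 14 |
| 5 | 4 | 8 | s | • | **8** | 15 |
| 6 | 5 | 9 | s | s | • | 16 |
| 7 | 5 | 9 | s→6 | s→6 | • | 16 |
| 8 | −3 | 1→6 | −2→7 | −2→5 | • | 8 |
| 9 | −1 | **8** | 9 | 7→s | • | 10 |

| $k$ | $W_k$ | $C$ | $B_1$ | $B_2$ | $B_3$ | $B_4$ | $\mathsf O$ |
|---|---|---|---|---|---|---|---|
| 1 | 0 | • | 9→8 | s→9 | s→10 | s→10 | 11 |
| 2 | −5 | • | **3** | 4 | 5 | 5 | 6 |
| 3 | −4 | s | • | **5** | 6 | 6 | 7 |
| 4 | −3 | s | s | • | 7 | 7 | 8 |
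| 5 | −3 | s→6 | s→6 | • | 7→4 | 7→5 | 8 |
| 6 | −3 | 6 | 6 | • | **4** | 5 | 8 |
| 7 | −2 | 7 | 7 | s | • | **6** | 9 |
| 8 | −1 | **8** | 8 | s | s | • | 10 |
| 9 | 0 | • | 9 | s | s | s | 11 |

*Proof of Theorem 3, part 2.* Let $\mathcal B\subset\mathcal Q_1$ be the closed box described by the initial entries of row 1. Allow $|H|\le2\zeta$ for the leaders and an error of $1/4$ in each numerical entry. This box has nonempty interior and does not depend on $T$ or $K$. We follow a trajectory from $\mathcal B$ through the table.

**The waits.** The successors' depths are
$$g-L=10,\ 3,\ 5,\ 6,\ 8,\ 4,\ 6,\ 8,\ 8 .$$
Consider any other non-leader.

- If its reward against the opposing leader is $-F$, its shortfall is at least $L+15$, so it is sinking.
- Otherwise, if its entry exceeds that of the successor, it does so by at least $1$, so it is frozen.
- In all remaining cases, the tables give depth at most $g-1$ and shortfall in $[\varepsilon,g-1]$, so it is settling. Its shortfall is $L$ plus the number after its arrow, or one of $\varepsilon,2\varepsilon,3\varepsilon$ if it ends at s.

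Lemma 4 therefore gives the final entries of each row.

**The switches.** Lemma 5 applies in case (a) after phases 1, 3, 5, 7 and 8, and in case (b) after phases 2, 4, 6 and 9. It adds $W_{k+1}-W_k$ to each deep entry and turns every other non-leader into an s. This gives the initial entries of the next row, and row 9 leads to row 1.

**The initial errors.** The lemmas tolerate the errors of $1/4$ allowed in $\mathcal B$. After phase 1, these errors remain only in $B_3$, $B_4$ and the lower bounds for $\mathsf O$. The actions $B_3$ and $B_4$ settle in phase 5. The actions $\mathsf O$ sink to depth at least $L+8-o(1)$, in phase 5 for agent 2 and in phase 8 for agent 1. After one cycle, all errors are thus $o(1)$, and all s-entries lie in $[\varepsilon/4,L-7]$. For small $T$, the trajectory has returned to the interior of $\mathcal B$.

**The frequency.** The first wait lasts at least $e^{(L+39/4-\kappa-o(1))/T}$. The rest of the cycle lasts at most $e^{(L+8-\kappa+o(1))/T}$. During the first wait, $\pi^1_C\pi^2_C=1-O(e^{-2\zeta/T})$. For small $T$, the average of $\pi^1_C\pi^2_C$ over the cycle therefore strictly exceeds $1-e^{-\zeta/T}$.

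For fixed $T$ and $K$, the cycle lengths are bounded above and are at least $1$. Repeating the cycle proves the claim, with $c=\zeta$ in the normalised units. ∎

### 3.4 Discrete Time and the Stochastic Algorithms

The return to the interior of $\mathcal B$ makes the cycle robust to small perturbations. Appendix D derives the following consequence.

**Corollary 6.** *Fix $T$, $K$ and one of the algorithms of section 2.2. In its $u$-th update, let the stochastic algorithm use the learning rate $\alpha(1+u)^{-\omega}$, where $\alpha\in(0,1)$ and $\omega\in(\frac12,1)$.*

1. *In the setting of Theorem 3, start in $\mathcal B$ and let $\alpha$ be sufficiently small, depending on $T$ and $K$. The discrete-time model with constant rate $\alpha$ satisfies the same frequency bound. With probability tending to one as $\alpha\to0$, so does the fraction of rounds in which the stochastic algorithm plays $(C,C)$.*
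2. *In the setting of Theorem 2, part 2, the stochastic algorithm almost surely has $\limsup\pi_a\le e^{-c/T}$ for every iteratively dominated action.*

## 4 Discussion and Conclusion

Unequal update frequencies can reverse the long-run outcome of learning. In the extended Prisoner's Dilemma, every cooperative phase ends, as in [5]. Yet the phases that follow it restore the stale values on which it relied, and they take a vanishing share of the time. The policy-space model predicts defection from every initial condition, while learners started in $\mathcal B$ almost always cooperate.

At low temperature, batching and frequency adjustment prevent this in all games only at exponential cost. To leading order in the exponent, a batch must be large enough to sample an action that trails by the entire reward range. For frequency adjustment, the cut-off $\beta$ must be correspondingly small. The exponent does not depend on the discount factor, although the $Q$-values range over an interval of length up to $\Omega/(1-\gamma)$.

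The threshold is a worst-case statement, and particular games may need far smaller batches. The extended game is asymmetric, depends on $\gamma$ and $\eta$, and uses a mixed dominator in its first deletion. The cycle is established for an open set of initial values, and we have not estimated how small the temperature and learning rate must be. It remains open how often such cycles arise in games that were not designed for them, and whether standard initialisations reach them.

## Appendix

### A Proof of Proposition 1

Let $Z:=\sum_{a'}e^{Q_{a'}/T}$ and $y_a:=e^{-Q_a/T}$. Since $\pi_ay_a=1/Z$, equation (1) becomes
$$\dot y_a=-\frac{\delta_a}{TZ}.$$
Put $\Delta:=Q_b-Q_a$ and $Y:=y_a-y_b$. Then $\dot Y\ge(d-\Delta)/(TZ)$.

On a bounded trajectory, $\dot Y$ has a positive lower bound when $\Delta\le d/2$. When $\Delta\ge d/2$, $Y$ itself has a positive lower bound. So $Y$ is eventually bounded below by a positive constant, and in particular $\pi_a<\pi_b$.

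From then on, let $x:=\pi_a/\pi_b=e^{-\Delta/T}<1$ and $x_0:=e^{-d/T}$. Using $Y=y_a(1-x)$ and $x\ln(x/x_0)\ge x-x_0$, we obtain
$$\frac{d}{dt}\ln Y\ \ge\ \pi_b\,\frac{x\ln(x/x_0)}{1-x}\ \ge\ \pi_b\,\frac{x-x_0}{1-x}\ \ge\ \frac{\pi_a-x_0\pi_b}{1-x_0}.$$
Since $\ln Y$ is bounded above, integration proves the claim. ∎

### B Proof of Lemma 4

Stop the trajectory when a leader first has $|H|=3\zeta$ or a non-leader first has $H=5\zeta$. Before this time, every non-leader has gap at least $2\zeta$. Hence the leaders have probability $1-O(e^{-2\zeta/T})$, and (5) applies.

**Leaders.** For a leader, (5) becomes $\dot H=-\varphi\,[\varepsilon H+o(1)]$ with $\varphi\ge1/(2n)$. So $|H|\le2\zeta$ persists, and $H=o(1)$ after time $1/T$.

During this initial period, (3) shows that a depth moves by only $o(1)$ within the region $H\ge\kappa+1$. Since $g\ge\kappa+12$, the successor's depth, the frozen depths and the quantities $\max(H_a,g)$ change by $o(1)$. Settling actions keep $H_a\le g-\frac12+o(1)$. After time $1/T$ we have
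$$\dot H_a=-\varphi_a\,[H_a-f_a+o(1)],\qquad \varphi_a=e^{-((H_a-\kappa)_++o(1))/T}. \tag{6}$$

**Duration.** Put $\Theta:=e^{(g-\kappa)/T}$. Since $f_\sigma=-\varepsilon$, the depth $H_\sigma$ decreases at a speed between $\varepsilon\varphi_\sigma/2$ and $O(\varphi_\sigma)$. By (6), the stopping time is at most $\Theta e^{o(1)/T}$.

Fix $\xi\in(0,\frac14)$. Within this time, a depth moves by only $o(1)$ inside the region $H\ge g+\xi$. Frozen actions therefore keep their depths up to $o(1)$. Settling and sinking actions have $f_a\ge\varepsilon$, so (5) gives $\dot H_a>0$ whenever $H_a<\varepsilon-3\zeta$. Thus only the successor can trigger the stop.

By (6), the successor needs at least $\Theta e^{-(\xi+o(1))/T}$ time to reach depth $g-\xi$. As $\xi$ is arbitrary, the duration is $\Theta e^{o(1)/T}$.

**Final depths.** If $H_a\le g-\xi$ and $|H_a-f_a|\ge\xi$, then by (6) $H_a$ moves towards $f_a$ at speed at least $\Theta^{-1}e^{\xi/(2T)}$. It covers any bounded distance in a vanishing fraction of the wait.

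A settling action therefore ends within $\xi$ of $f_a$. A sinking action that starts at depth at most $g+\xi$ ends in $[g-\xi,\,g+\xi+o(1)]$. One that starts deeper moves by $o(1)$. Letting $\xi\to0$ completes the proof. ∎

### C Proof of Lemma 5

We work on the maximal interval on which three conditions hold:

- the elapsed time is at most $e^{1/(2T)}$;
- deep actions have gap at least $\kappa+1$;
- all actions other than the old leaders and $\sigma$ have gap at least $\varepsilon/3$.

The estimates below improve each condition strictly until the claimed state is reached, so the interval does not end earlier.

On this interval, deep $Q$-values move at speed $O(e^{-1/T})$ by (3), and hence change by $o(1)$. The holder plays its leader with probability $1-o(1)$. The mover plays its old leader or $\sigma$ with probability $1-o(1)$.

**The holder.** Up to $o(1)$, its leader earns a convex combination of $\varepsilon W_k$ and $\varepsilon W_{k+1}$. So its top value stays between $W_k$ and $W_{k+1}$, up to $o(1)$. Its deep actions keep gaps of at least $L-5-o(1)>\kappa+1$.

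In case (b), $V=W_k+o(1)$, and each non-deep non-leader satisfies $\delta_a\le H_a-\varepsilon+o(1)$. Its depth and gap therefore stay above $\varepsilon-o(1)$.

**The mover, before the successor leads.** Here $V=W_k+o(1)$. As for the holder, actions other than the old leader and $\sigma$ keep gaps of at least $\varepsilon-o(1)$. The successor has $\delta_\sigma\ge\varepsilon-o(1)$ and $\varphi_\sigma\ge e^{-6\zeta/T}/(2n)$. It reaches the top in time $O(e^{6\zeta/T})$.

**The mover, while its top value rises.** With $\sigma$ on top,
$$\delta_\sigma=\varepsilon(W_{k+1}-V)+o(1)\le\varepsilon+o(1).$$
This error is bounded below by a positive constant until $V=W_{k+1}-\zeta/2$.

Let $a\ne\sigma$ be a non-deep action, possibly the old leader. Then $r_\sigma-r_a\ge\varepsilon-o(1)$. Whenever $G_a\le\varepsilon/2$, it follows that $r_\sigma-r_a-G_a\ge\delta_\sigma/3$. Since $\varphi_\sigma\ge\varphi_a$, identity (4) gives
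$$\dot G_a\ge\varphi_\sigma\delta_\sigma/3=\dot V/3>0 .$$
Hence $\sigma$ stays on top, and $V$ reaches $W_{k+1}-\zeta/2$ in time $O(1)$. The previously settled actions keep gaps of at least $\varepsilon/2$. As $V$ rises by $1-\zeta/2+o(1)$, the old leader acquires a gap of at least $\varepsilon/4$.

**Relaxation.** Continue for a further time $1/T$, now measuring depths in phase $k+1$. By (5), the mover's top value stays within $\zeta/2$ of $W_{k+1}$. The depths of its other non-deep actions increase whenever they are below $\varepsilon-\zeta$. They therefore remain at least $\varepsilon/4$ for the old leader and at least $\varepsilon/2$ for the others.

Both new leaders thus have probability $1-o(1)$, and (5) drives their depths to $o(1)$. The total elapsed time is $O(e^{6\zeta/T})$, which is less than $e^{1/(2T)}$.

**Remaining bounds.** For the mover, and for the holder in case (b), we have $V\ge W_k-o(1)$ throughout and $W_{k+1}\le W_k+1$. In particular, the mover's deep gaps stay above $L+3-o(1)$.

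The non-deep values of these agents start above $W_k-3-o(1)$. Below $W_k-(L-9)$, they would have gap at least $\kappa+1-o(1)$, so they can pass that level by only $o(1)$. Their new depths are therefore at most $L-8+o(1)\le L-7$. ∎

### D Proof of Corollary 6

We use the standard comparison between a stochastic approximation and its mean flow [17]. Here $T$ and $K$ are fixed, and constants may depend on them.

Each algorithm has the form
$$\mathbf Q(u+1)=\mathbf Q(u)+\alpha_u\,[\Phi(\mathbf Q(u))+M_u].$$
Here $\Phi$ is the vector field of (1), $\alpha_u$ is a fixed multiple of the learning rate, and the $M_u$ are bounded martingale differences. Each update is a convex combination of the old value and a target in the same interval, so the cubes $\mathcal Q_\lambda$ remain invariant. On each cube, $\Phi$ is Lipschitz.

Since $\sum_u\alpha_u^2=O(\alpha^2)$, the series $\sum_u\alpha_uM_u$ converges almost surely. By Doob's inequality, with probability $1-O(\alpha)$ all its partial sums have norm at most $\sqrt\alpha$.

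Interpolate the iterates linearly on the clock $\sum_u\alpha_u$. On the event just described, Grönwall's inequality shows that, over every window of fixed length, the interpolation stays within $O(\sqrt\alpha)$ of the solution of (1) with the same starting point. The same holds for the discrete-time model with constant $\alpha$. For the stochastic algorithm, this distance also tends to zero almost surely as the window moves to infinity.

**Part 1.** Every point of $\mathcal B$ has a return time, at least $1$, at which its trajectory lies in the interior of $\mathcal B$ and its average of $\pi^1_C\pi^2_C$ strictly exceeds $1-e^{-c/T}$. By continuity and compactness, finitely many return times suffice, and both properties hold with a uniform margin. For small $\alpha$, the interpolated path therefore has both properties on every successive return. This proves the claim for the discrete-time model.

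For the stochastic algorithm, a return that begins at update $u$ contains $O(u^\omega)=o(u)$ updates as $u\to\infty$. Across them, the learning rate varies by a factor tending to one. The bound thus also holds for the unweighted average of $\pi^1_C\pi^2_C$ over updates. The strong law for bounded martingale differences transfers it to the fraction of rounds in which $(C,C)$ is played.

**Part 2.** Choose a cube containing the initial values. By section 3.1, there is a time $t_*$ at which every solution of (1) from this cube has $\pi_a\le e^{-c/T}$. Apply the almost sure comparison to windows of length $t_*$. ∎
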